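\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}

\title{\textbf{Unrestricted Maximum Likelihood for Fuzzy Clustering with Merging Centers}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Soft clustering is most useful when subpopulations overlap. For the weighted fuzzy $c$-means (WFCM) density of Wu, Zhu, and Zhang (2026), however, the available likelihood theory confines the estimator to a known compact set on which the centers stay a fixed distance apart.

We remove these constraints. The maximum likelihood estimator over all scales, weights, centers, and fuzziness parameters $m>1$ is strongly consistent whenever the true centers are distinct, and it obeys finite-sample error bounds. It remains asymptotically normal when the separation $\delta_n$ of the $k$ true centers in $\R^d$ tends to zero, provided $n\delta_n^{2d+8}\to\infty$. This exponent does not depend on $k$.

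When $d<\max\{4,4k-6\}$, the condition is also necessary for any estimator to have this normal limit uniformly. When $m$ is known, we find the necessary and sufficient condition for every $k$ and $d$. Its exponent is $\min\{2d+8,8k-4\}$, with a logarithmic correction at $d=4k-6$. In the same cases, the error bounds are minimax optimal up to a factor $\sqrt{\log n}$.
\end{abstract}

\section{Introduction}

Many populations consist of groups that shade into one another, such as successive stages of a disease or related tumor subtypes. Fuzzy $c$-means describes such data by a few prototypes and graded memberships. To attach uncertainty to the prototypes, Wu, Zhu, and Zhang (2026) turned a weighted version of the fuzzy $c$-means loss into a probability density. Their Theorems 1 and 2 show that the maximum likelihood estimator (MLE) is strongly consistent and asymptotically normal when the likelihood is maximized over a compact set of parameters with separated centers.

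Two questions remain. The first is whether the constraints are needed. They require prior knowledge of the truth, and the numerical fits in that paper do not enforce the separation. The second is how close the true centers may be. The Fisher information degenerates as centers merge, so a theory at fixed separation does not tell us how much overlap a given sample size can support.

\subsection{Our Contributions}

We analyze the likelihood on its entire parameter space, where weights may vanish, centers may collide or escape, and $m$ may approach $1$ or $\infty$. Theorem~\ref{thm:cons} gives existence, strong consistency, and finite-sample rates for the MLE. Part of it holds even when true centers coincide.

We then prove asymptotic normality, together with chi-square limits for the likelihood-ratio and Wald statistics, uniformly over configurations whose separation shrinks at an explicit rate (Theorem~\ref{thm:an}). Theorem~\ref{thm:sharp} shows that this rate cannot be improved, by any estimator, if $m$ is known or if $d<\max\{4,4k-6\}$.

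The main tool is a lower bound on the Hellinger distance (Proposition~\ref{prop:inv}). For Gaussian location mixtures, resolving $k$ components at mutual distance of order $\delta$ can require $\delta^{-(4k-2)}$ observations (Heinrich and Kahn, 2018; Wu and Yang, 2020). A WFCM density has a mode at every center, however close the centers are. As a result, $\delta^{-(d+4)}$ observations suffice for every $k$, up to a logarithm.

\subsection{Organization}

Section~\ref{sec:not} defines the model, Section~\ref{sec:theory} states the results, and Section~\ref{sec:disc} discusses their scope. All proofs and an account of related work are in the supplementary materials.

\section{Notation and Preliminaries}\label{sec:not}

Fix $k\ge2$ and $d\ge1$, and let $\|\cdot\|$ be the Euclidean norm. The parameter space $\Theta$ consists of all $\theta=(\sigma,w,V,m)$ with $\sigma>0$, positive weights $w_1,\dots,w_k$ summing to one, centers $V=(v_1,\dots,v_k)\in(\R^d)^k$, and $m>1$. With $p=1/(m-1)$ and $A_j=w_j/\sigma^2$, the WFCM energy and density are
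\[
E_\theta(x)=\Bigl\{\sum_{j=1}^k(A_j\|x-v_j\|^2)^{-p}\Bigr\}^{-1/p},\qquad
f_\theta=\frac{e^{-E_\theta}}{Z(\theta)},\qquad Z(\theta)=\int e^{-E_\theta},
\]
where $E_\theta(v_j)=0$. The memberships $u_j(x)\propto(A_j\|x-v_j\|^2)^{-p}$ sum to one.

We treat two models together. In the first, $m$ is \emph{estimated}. In the second, $m$ is \emph{known} and its coordinate is deleted throughout. Dropping $w_k$ identifies $\Theta$ with an open convex subset of $\R^s$, where $s=kd+k+1$ or $s=kd+k$, respectively. In these coordinates the Fisher information is $I(\theta)=\Var_\theta\{\nabla_\theta E_\theta(X)\}$, and we put $|\xi|_\theta^2=\xi^\top I(\theta)\xi$. The log-likelihood is $\ell_n(\theta)=\sum_{i=1}^n\log f_\theta(X_i)$, and $h^2(\theta,\theta_0)=\int(\sqrt{f_\theta}-\sqrt{f_{\theta_0}})^2$.

To state uniform results, we let the \emph{true} parameter range over an arbitrary compact box with nonempty interior,
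\[
K=\{\sigma\in[\sigma_-,\sigma_+],\ \min_jw_j\ge\varepsilon_w,\ \max_j\|v_j\|\le R,\ m\in[m_-,m_+]\}\subset\Theta .
\]
The estimator does not use $K$. Positive constants $c,C$ depend only on $k,d,K$ and may change between occurrences. For $0<\delta\le1$, let $K_\delta=\{\theta\in K:\min_{i\ne j}\|v_i-v_j\|\ge\delta\}$. We measure center errors in units of $\delta$:
\[
\|\theta-\theta_0\|_\delta^2=(\sigma-\sigma_0)^2+\|w-w_0\|^2+(m-m_0)^2+\delta^{-2}\sum_j\|v_j-v_{0j}\|^2 .
\]
The loss is $\rho_\delta(\theta,\theta_0)=\min_\pi\|\pi\theta-\theta_0\|_\delta$, where $\pi$ permutes centers and weights together. \emph{Label matching} means permuting an estimate so as to minimize $\sum_j\|v_j-v_{0j}\|^2$. If $\theta_0\in K_\delta$ and $\rho_\delta<1/2$, this permutation is unique and attains $\rho_\delta$.

\section{Theory}\label{sec:theory}

\paragraph{Identification at small separation.}
All rates are expressed through the increasing function
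\[
\omega(\delta)=
\begin{cases}
\delta^{2+d/2}, & m\text{ estimated, or }m\text{ known and }d<4k-6,\\
\delta^{2k-1}\sqrt{\log(e/\delta)}, & m\text{ known and }d=4k-6,\\
\delta^{2k-1}, & m\text{ known and }d>4k-6.
\end{cases}
\]
In every case $\delta^{2+d/2}\le\omega(\delta)\le1$.

\begin{proposition}[Global inverse inequality]\label{prop:inv}
For all $\delta\in(0,1]$, $\theta_0\in K_\delta$, and $\theta\in\Theta$,
\begin{equation}\label{eq:inv}
h(\theta,\theta_0)\ge c\,\omega(\delta)\min\{1,\rho_\delta(\theta,\theta_0)\}.
\end{equation}
Moreover, for all $\xi\in\R^s$,
\begin{equation}\label{eq:info}
|\xi|_{\theta_0}\ge c\,\omega(\delta)\|\xi\|_\delta\ge c\,\omega(\delta)\|\xi\|.
\end{equation}
\end{proposition}

\paragraph{The unrestricted estimator.}
Let $\mathcal S_n=\{\theta\in\Theta:\ell_n(\theta)\ge\ell_n(\theta_0)-1\}$. This set contains every maximizer of $\ell_n$ over $\Theta$, or over any subset that includes $\theta_0$.

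\begin{theorem}[Unrestricted MLE consistency]\label{thm:cons}
Let $X_1,\dots,X_n$ be i.i.d.\ from $f_{\theta_0}$, where $\theta_0\in K$ and $n\ge2$. The following hold with probability at least $1-Cn^{-2}$.
\begin{enumerate}
\item[(i)] The likelihood is bounded on $\Theta$, and every $\theta\in\mathcal S_n$ satisfies
\[
h^2(\theta,\theta_0)\le C\frac{\log n}{n},\qquad
\max_i\min_j\|v_j-v_{0i}\|\le C\Bigl(\frac{\log n}{n}\Bigr)^{1/(d+4)}.
\]
\item[(ii)] If $\theta_0\in K_\delta$ and $n\omega(\delta)^2\ge C\log n$, then $\ell_n$ attains its supremum over $\Theta$, and every $\theta\in\mathcal S_n$ satisfies
\[
\rho_\delta(\theta,\theta_0)\le\frac{C}{\omega(\delta)}\sqrt{\frac{\log n}{n}}.
\]
\end{enumerate}
Consequently, for each $\theta_0\in\Theta$ with distinct centers, almost surely the unrestricted MLE exists for all large $n$ and converges to $\theta_0$ after label matching.
\end{theorem}

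\begin{theorem}[Asymptotic normality with merging centers]\label{thm:an}
Let $X_1,\dots,X_n$ be i.i.d.\ from $f_{\theta_n}$, where $\theta_n\in K_{\delta_n}$ and
\begin{equation}\label{eq:sep}
n\,\omega(\delta_n)^4\longrightarrow\infty .
\end{equation}
Let $\hat\theta_n$ be any estimator with $\ell_n(\hat\theta_n)\ge\sup_\Theta\ell_n-o_p(1)$. After label matching,
\begin{equation}\label{eq:an}
\sqrt n\,I(\theta_n)^{1/2}(\hat\theta_n-\theta_n)\xrightarrow{d}\mathcal N(0,\mathrm{Id}_s).
\end{equation}
Both $2\{\ell_n(\hat\theta_n)-\ell_n(\theta_n)\}$ and $n(\hat\theta_n-\theta_n)^\top I(\hat\theta_n)(\hat\theta_n-\theta_n)$ converge in distribution to $\chi^2_s$.
\end{theorem}

The sequence $\theta_n$ is arbitrary, so the centers may merge in several groups and at different speeds. Likelihood-ratio and Wald regions therefore have asymptotically correct coverage uniformly over $K_{\delta_n}$. For a fixed truth, these results imply Theorems 1 and 2 of Wu, Zhu, and Zhang (2026). Indeed, their constrained MLE lies in $\mathcal S_n$, and at an interior truth it is an unrestricted maximizer with probability tending to one.

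\paragraph{Optimality.}
The next result applies to all estimators, including those that know $K$ and $\delta$.

\begin{theorem}[Sharpness]\label{thm:sharp}
Suppose that $m$ is known, or that $m$ is estimated and $d<\max\{4,4k-6\}$. There is $\delta_0>0$ with the following properties.
\begin{enumerate}
\item[(i)] For every $n$, every $\delta\le\delta_0$, and every estimator $\tilde\theta_n$,
\[
\sup_{\theta_0\in K_\delta}P_{\theta_0}\Bigl[\rho_\delta(\tilde\theta_n,\theta_0)\ge c\min\Bigl\{1,\frac1{\sqrt n\,\omega(\delta)}\Bigr\}\Bigr]\ge\frac14 .
\]
\item[(ii)] Let $\delta_n\le\delta_0$. If some estimator, after label matching, satisfies \eqref{eq:an} along every sequence $\theta_n\in K_{\delta_n}$, then \eqref{eq:sep} holds.
\end{enumerate}
\end{theorem}

In these cases \eqref{eq:sep} is thus necessary and sufficient, with no logarithmic gap. The three data analyses of Wu, Zhu, and Zhang (2026) estimate $m$ and use $(k,d)=(3,2)$, $(2,3)$, and $(4,5)$. Theorem~\ref{thm:sharp} covers all three pairs.

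\section{Discussion}\label{sec:disc}

The WFCM likelihood needs no constraints for valid inference, and its behavior at small separation has two thresholds. In low dimension, the parameters can be recovered once $\delta$ exceeds roughly $n^{-1/(d+4)}$. The joint normal approximation needs the larger separation $\delta\gg n^{-1/(2d+8)}$. Between the two, the nearly indistinguishable parameters can lie along a curve whose bending exceeds the sampling error in a well-estimated direction.

Several limitations remain. When $m$ is estimated and $d\ge\max\{4,4k-6\}$, our conditions are sufficient, but we do not claim that they are necessary. We have not determined whether the factor $\sqrt{\log n}$ in Theorem~\ref{thm:cons}(ii) is needed when \eqref{eq:sep} fails. Theorem~\ref{thm:sharp}(ii) concerns joint normality in the coordinates $(\sigma,w,V,m)$, so marginal intervals or likelihood-ratio regions may be valid at smaller separations. Finally, we assume a correctly specified density and do not address how to compute the global maximizer.

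\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Antoine, B., \& Renault, E. (2012). Efficient minimum distance estimation with multiple rates of convergence. \emph{Journal of Econometrics}, 170, 350--367.

Fran\c{c}oise, J.-P., \& Yomdin, Y. (1997). Bernstein inequalities and applications to analytic geometry and differential equations. \emph{Journal of Functional Analysis}, 146, 185--205.

Heinrich, P., \& Kahn, J. (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. \emph{Annals of Statistics}, 46, 2844--2870.

Le, D., Pham, T., Rinaldo, A., \& Ho, N. (2026). Weak limits of parameter estimation in strongly identifiable mixture models. arXiv:2610.25857.

Nguyen, H., Le, D., Rinaldo, A., \& Ho, N. (2026). On the geometry of separation in finite Gaussian mixtures. arXiv:2606.16179.

Nguyen, X. (2013). Convergence of latent mixing measures in finite and infinite mixture models. \emph{Annals of Statistics}, 41, 370--400.

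Pollard, D. (1981). Strong consistency of $k$-means clustering. \emph{Annals of Statistics}, 9, 135--140.

Pollard, D. (1982). A central limit theorem for $k$-means clustering. \emph{Annals of Probability}, 10, 919--926.

van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

Wong, W. H., \& Shen, X. (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. \emph{Annals of Statistics}, 23, 339--362.

Wu, Q., Zhu, Z., \& Zhang, A. R. (2026). Statistical inference for fuzzy clustering. arXiv:2601.02656.

Wu, Y., \& Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. \emph{Annals of Statistics}, 48, 1981--2007.

Yang, M.-S. (1994). On asymptotic normality of a class of fuzzy $c$-means clustering procedures. \emph{International Journal of General Systems}, 22, 391--403.

Yang, M.-S., \& Yu, K. F. (1992). On existence and strong consistency of a class of fuzzy $c$-means clustering procedures. \emph{Cybernetics and Systems}, 23, 583--602.

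\endgroup

\clearpage
\appendix
\begin{center}\LARGE\textbf{Supplementary Materials}\end{center}

\section{Properties of the WFCM Energy}\label{app:prop}

\begin{lemma}[Derivative bounds without separation]\label{lem:der}
Let $(\sigma,w,m)$ range over a compact set, let the centers be arbitrary, and suppose $r=\min_j\|x-v_j\|>0$. Then $cr^2\le E_\theta(x)\le Cr^2$ and $\|\nabla_\theta^iE_\theta(x)\|\le C(r^2+r^{2-i})$ for $i=1,2,3$. If dots denote derivatives in a direction $\xi$, then
\begin{equation}\label{eq:dot}
\dot E=E\Bigl\{\sum_ju_j\Bigl(\frac{\dot A_j}{A_j}-\frac{2(x-v_j)^\top\dot v_j}{\|x-v_j\|^2}\Bigr)+\dot m\sum_ju_j\log u_j\Bigr\}.
\end{equation}
\end{lemma}

\begin{proof}
The first bound is immediate. Put $y_j=\log(A_j\|x-v_j\|^2)$, so that $\log E=-p^{-1}\log\sum_je^{-py_j}$. Its derivatives in $y_j$ and $m$ are $u_j$ and $\sum_lu_l\log u_l$, which gives \eqref{eq:dot}. Furthermore,
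\[
\partial_{y_l}\log u_j=-p(1_{\{j=l\}}-u_l),\qquad \partial_m\log u_j=-p\Bigl(\log u_j-\sum_lu_l\log u_l\Bigr).
\]
Every derivative of $\log E$ in $(y,m)$ is therefore a polynomial in $p$ and the bounded quantities $u_j\log^iu_j$. The parameter derivatives of $y_j$ of order $i$ are $O(1+r^{-i})$, and the chain rule finishes the proof.
\end{proof}

Fix a compact convex neighborhood $K'\subset\Theta$ of $K$. On $K'$, the lemma gives $ce^{-C\|x\|^2}\le f_\theta(x)\le Ce^{-c\|x\|^2}$. The gradient $\nabla_\theta E_\theta(x)$ extends continuously by zero to the centers. Both its norm and its Lipschitz constant in $\theta$ are at most $C(1+\|x\|^2)$. Dominated convergence then shows that
\begin{equation}\label{eq:dqm}
\theta\mapsto\sqrt{f_\theta}\in L^2(\R^d)\text{ has a Lipschitz derivative on }K',\qquad
\|\xi^\top\nabla_\theta\sqrt{f_\theta}\|_{L^2}=\tfrac12|\xi|_\theta .
\end{equation}

\paragraph{A compactification.}
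For arbitrary $\theta\in\Theta$, write $E_\theta=\lambda M$, where
\[
M=\Bigl(\sum_ja_jL_j^{-p}\Bigr)^{-1/p},\qquad
L_j(x)=\frac{\|x-v_j\|^2}{1+\|v_j\|^2},\qquad
a_j=\Bigl\{\frac{\lambda}{A_j(1+\|v_j\|^2)}\Bigr\}^{p},
\]
and $\lambda>0$ is determined by $\sum_ja_j=1$. The power mean inequality gives
\begin{equation}\label{eq:pm}
\min_jL_j\le M\le\prod_jL_j^{a_j}.
\end{equation}
Let $b_j=a_j^{1/p}$ and $(\alpha_j,\beta_j)=(1,v_j)/(1+\|v_j\|^2)^{1/2}$, so that $L_j=\|\alpha_jx-\beta_j\|^2\le1+\|x\|^2$. The vector $\chi=(1/m,a,b,\alpha,\beta)$ is bounded on all of $\Theta$.

\begin{lemma}[Global behavior]\label{lem:shape}
\leavevmode
\begin{enumerate}
\item[(a)] Let $\theta,\theta'\in\Theta$ have $p,p'$ on the same side of $1$. If $1+\|x\|^2\le T$ and all $L_j(x),L_j'(x)\ge1/T$, then $|M(x)-M'(x)|\le CT^C\|\chi-\chi'\|$.
\item[(b)] Along a sequence on which $\chi$ converges, $M$ converges pointwise, off the finite limits of the centers, to a continuous function $M_*$. This function is either a positive constant or has minimum zero. Each of its zeros is a limit of centers.
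\item[(c)] For all $\theta\in\Theta$, $-\log Z(\theta)\le C\log(2+\lambda)$.
\item[(d)] There are fixed balls $B_0,\dots,B_k$ such that, for each $\theta\in\Theta$, $M\ge c$ on at least one of them.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $|L_j-L_j'|\le2T\|\chi-\chi'\|$, and $\log M$ is $1$-Lipschitz in $(\log L_j)_j$ for the maximum norm. It remains to vary $(p,a,b)$ with the $L_j\in[1/T,T]$ fixed. We use the identities
\begin{equation}\label{eq:two}
\frac1M=\Bigl\|\Bigl(\frac{b_j}{L_j}\Bigr)_j\Bigr\|_{\ell^p},\qquad
\log M=\int_0^1\frac{\sum_ja_jL_j^{-tp}\log L_j}{\sum_ja_jL_j^{-tp}}\,dt .
\end{equation}
For $p\ge1$, the norm is $CT$-Lipschitz in $b$, and its logarithm is $(\log k)$-Lipschitz in $1/p$. For $p\le1$, the denominator of the integrand is at least $1/T$, so the integrand has derivatives in $(p,a)$ bounded by $CT^C$. Since $1/T\le M\le T$, the claim follows.

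(b) An escaping center has $L_j\to1$. By the definition of $M$ and \eqref{eq:two}, the limit is
\begin{equation}\label{eq:limits}
\prod_jL_j^{a_j},\qquad \Bigl(\sum_ja_jL_j^{-p}\Bigr)^{-1/p},\qquad\text{or}\qquad\min_j\frac{L_j}{b_j},
\end{equation}
according as $p$ tends to $0$, a positive number, or $\infty$. Here all symbols denote limits, and terms with zero weight are omitted. In the last case $\max_jb_j=1$, because $\max_ja_j\ge1/k$. The zeros of $M_*$ are the finite centers of the retained terms. If there are none, $M_*$ is constant.

(c) Order the centers by increasing norm. Since $\sum_{j\le k}2^{j-1-k}<1$, there is a first index $j$ with $a_j\ge2^{j-1-k}$. Then $\sum_{l<j}a_l\le a_j$ and $a_j\ge2^{-k}$. For $\|x-v_j\|\le1$, we have $L_l\le5$ if $l>j$, and $L_l\le5(1+\|v_j\|^2)$ if $l<j$. By \eqref{eq:pm},
\[
M(x)\le5\|x-v_j\|^{2a_j}(1+\|v_j\|^2)^{\sum_{l<j}a_l-a_j}\le5\|x-v_j\|^{2^{1-k}}.
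\]
Hence $E_\theta\le5$ on a ball of radius $(1+\lambda)^{-2^{k-1}}$, which gives (c).

(d) Take $k+1$ unit balls at mutual distance at least $3$. One of them is at distance at least $1$ from every center. On that ball $\|x-v_j\|\ge\max\{1,\|v_j\|-C\}$, so every $L_j\ge c$. Apply \eqref{eq:pm}.
\end{proof}

\section{Proof for the Inverse Inequality}\label{app:inv}

We call $\theta_0\in K$ the true parameter and $\theta\in\Theta$ the fitted one. Put $h=h(\theta,\theta_0)$, $\kappa=\log\{Z(\theta_0)/Z(\theta)\}$, and $G=E_\theta-E_{\theta_0}-\kappa$. Since $h^2=\int f_{\theta_0}(e^{-G/2}-1)^2$, for each $T$ we have
\begin{equation}\label{eq:G}
\int_{\|x\|\le T}\min\{1,G^2\}\le C_Th^2 .
\end{equation}
To \emph{rescale} by $\tau$ at a true center $v$, apply $y\mapsto(y-v)/\tau$ to all true and fitted centers and replace $\kappa$ by $\kappa/\tau^2$. This leaves $(\sigma,w,m)$ unchanged and turns $G$ into $G_\tau(x)=\tau^{-2}G(v+\tau x)$. For $\tau\le1$, \eqref{eq:G} gives
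\begin{equation}\label{eq:zoom}
\int_{\|x\|\le T}\min\{1,G_\tau^2\}\le C_Th^2\tau^{-d-4}.
\end{equation}
In the arguments by contradiction below, we suppress the sequence index and pass to subsequences freely.

\subsection{Information near the centers}

\begin{lemma}[Limits after rescaling]\label{lem:blow}
Consider a sequence with $\tau\le1$, $\kappa=O(\tau^2)$, and $h=o(\tau^{2+d/2})$, and rescale by $\tau$ at a true center. Along a subsequence, $\kappa/\tau^2\to0$ and the two rescaled energies have a common limit $E_*=\lambda_*M_*$ almost everywhere, with $0<\lambda_*<\infty$. Here $E_*$ is the WFCM energy formed from the limits of the true parameters after deleting the escaping centers. Some rescaled fitted center tends to the origin.
\end{lemma}

\begin{proof}
Take a subsequence on which $\kappa/\tau^2\to\kappa_*$, the rescaled true energy tends to $E_*$, and $\chi$ converges for the rescaled fitted parameter. By \eqref{eq:zoom}, we may also assume $\lambda M\to E_*+\kappa_*$ almost everywhere. The origin is a center of $E_*$, so $E_*$ is nonconstant with minimum zero. As $0<M_*<\infty$ almost everywhere, $\lambda$ tends to some $\lambda_*\in(0,\infty)$ and $M_*$ is nonconstant. By continuity $\lambda_*M_*=E_*+\kappa_*$ everywhere. Comparing minima by Lemma~\ref{lem:shape}(b) gives $\kappa_*=0$. Thus $M_*(0)=0$, and the origin is a limit of fitted centers.
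\end{proof}

\begin{lemma}[A bound without separation]\label{lem:coarse}
If $\theta_0\in K$, $\theta\in\Theta$, and $h\le c$, then
\[
\tau_0:=\max\Bigl\{|\kappa|^{1/2},\ \max_i\min_j\|v_j-v_{0i}\|\Bigr\}\le Ch^{2/(d+4)}.
\]
\end{lemma}

\begin{proof}
Otherwise there is a sequence with $\tau=\min\{1,\tau_0\}>0$ and $h=o(\tau^{2+d/2})$. By \eqref{eq:G}, each ball $B_i$ eventually contains a point where $|G|\le1$. Parts (d) and (c) of Lemma~\ref{lem:shape} give $c\lambda-C\le\kappa\le C\log(2+\lambda)$. Hence $\kappa$ is bounded, and so $\kappa=O(\tau^2)$. Apply Lemma~\ref{lem:blow} at the true center farthest from the fitted ones. It yields $\tau_0=o(\tau)$, a contradiction.
\end{proof}

We now prove, in both models and for all $k,d$, that
\begin{equation}\label{eq:near}
h\ge c\,\delta^{2+d/2}\min\{1,\rho_\delta\}\qquad(\theta_0\in K_\delta,\ \theta\in\Theta).
\end{equation}
The right side is nondecreasing in $\delta$. We may therefore take $\delta$ to be the smaller of $1$ and the exact separation of the true centers. The closest true pair is then at distance at most $C\delta$. Suppose that, along a sequence, $\rho_\delta>0$ and $h=o(\delta^{2+d/2}\min\{1,\rho_\delta\})$.

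\paragraph{Convergence of the parameters.}
By Lemma~\ref{lem:coarse}, $\kappa=o(\delta^2)$ and every true center has a fitted center within $o(\delta)$. There are $k$ centers of each kind, so after relabeling $v_j-v_{0j}=o(\delta)$ for all $j$. Apply Lemma~\ref{lem:blow} with $\tau=\delta$ at each true center, along a common subsequence. In each rescaling, the fitted and true centers have the same finite limits, and these limits are distinct. Each is a zero of $\lambda_*M_*=E_*$, so its term in \eqref{eq:limits} is retained.

First rescale at a member of the closest pair. Then $E_*$ has at least two centers. If $p_*$ is the limit of the true exponent, factoring out the term centered at the origin gives
\begin{equation}\label{eq:exp}
E_*(x)=A\|x\|^2-B\|x\|^{2+2p_*}+o(\|x\|^{2+2p_*})\quad(x\to0),\qquad A,B>0.
\end{equation}
The fitted $p$ cannot tend to $0$, because $\prod_jL_j^{a_j}$ with $\sum_ja_j=1$ cannot vanish quadratically at two points. It cannot tend to $\infty$, because $\min_jL_j/b_j$ is exactly quadratic near the origin. So $\lambda_*M_*$ has an expansion of the form \eqref{eq:exp} with its own exponent, and $p\to p_*$.

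Next rescale at any $v_{0i}$. The coefficient of $\|x\|^2$ in $\lambda_*M_*$ at the origin is $\lim\lambda a_i^{-1/p}=\lim A_i$. Thus $A_i-A_{0i}\to0$. Since $\sigma^{-2}=\sum_jA_j$ and $w_j=\sigma^2A_j$, we conclude that $\eta:=\|\theta-\theta_0\|_\delta\to0$.

\paragraph{Linearization.}
The difference between the rescaled parameters is the same in all $k$ rescalings. Divided by $\eta$, it tends to some $\xi\ne0$ along a subsequence. Fix the rescaling at $v_{0i}$. By Lemma~\ref{lem:der}, the difference of the rescaled energies, divided by $\eta$, converges off the limit centers to $\dot E_*$. This is \eqref{eq:dot} for $E_*$ in the direction $\xi$; the escaping centers drop out because their memberships tend to zero.

Since $h=o(\delta^{2+d/2}\eta)$, \eqref{eq:zoom} shows that $G_\delta/\eta\to0$ locally in measure. Hence $\dot E_*$ is constant. It tends to zero at the origin, so the expression in braces in \eqref{eq:dot} vanishes identically. As $x\to0$, that expression equals $-2u_ix^\top\dot v_i/\|x\|^2+O(1)$ with $u_i\to1$, which forces $\dot v_i=0$. Its limit is then $\dot A_i/A_i$, so $\dot A_i=0$.

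This holds for every $i$, and only $\dot m\sum_ju_j\log u_j$ remains. In the rescaling at the closest pair the sum is negative, so $\dot m=0$. Thus $\xi=0$, a contradiction. This proves \eqref{eq:near}.

\subsection{Information away from the centers}

Now let $m$ be known and $d\ge4k-6$. In particular $d\ge k\ge2$. We need a standard fact about analytic families; see Fran\c{c}oise and Yomdin (1997) for the method.

\begin{lemma}[Derivatives of an analytic family]\label{lem:analytic}
Let $F(x,\zeta)$ be real analytic near $(x_*,\zeta_*)$. For each $N$ and each small ball $B$ centered at $x_*$, there is a constant $C'$ such that $\max_{|\nu|\le N}|\partial_x^\nu F(x_*,\zeta)|\le C'\|F(\cdot,\zeta)\|_{L^2(B)}$ for all $\zeta$ near $\zeta_*$.
\end{lemma}

\begin{proof}
The ring of analytic germs at $(x_*,\zeta_*)$ is Noetherian and local, with maximal ideal $\mathfrak m$. The germs $F_\nu(\zeta)=\partial_x^\nu F(x_*,\zeta)$ generate an ideal $\mathfrak a$, which is already generated by those with $|\nu|\le N'$ for some $N'\ge N$. Taylor's formula gives $F\in\mathfrak a+\mathfrak m^i$ for all $i$. Krull's intersection theorem states that $\bigcap_i(\mathfrak a+\mathfrak m^i)=\mathfrak a$. Hence $F=\sum_{|\nu|\le N'}F_\nu H_\nu$ near $(x_*,\zeta_*)$, with analytic $H_\nu$.

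Suppose the claim fails along a sequence $\zeta\to\zeta_*$. By this representation, a subsequence of $F(\cdot,\zeta)/\max_{|\nu|\le N'}|F_\nu(\zeta)|$ converges near $x_*$ together with all derivatives. The limit has $L^2$ norm zero there, yet one of its derivatives at $x_*$ has modulus one. This is impossible.
\end{proof}

\begin{lemma}[Identification on an annulus]\label{lem:far}
There is $\varepsilon_0>0$ with the following property. Let $(\sigma_0,w_0)$ satisfy the bounds defining $K$. Let the true centers lie in the closed unit ball, with diameter $D$ and separation at least $\delta\in(0,1]$. For all $\theta\in\Theta$ and all real $\kappa$ with $|\kappa|\le\varepsilon_0$,
\[
\varepsilon:=\Bigl[\int_{2<\|x\|<4}\min\{1,(E_\theta-E_{\theta_0}-\kappa)^2\}\Bigr]^{1/2}\ge cD\delta^{2k-2}\min\{1,\rho_\delta\}.
\]
\end{lemma}

\begin{proof}
Otherwise there is a sequence with $\kappa\to0$, $\rho_\delta>0$, and
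\[
\gamma:=\varepsilon/(D\delta^{2k-2})=o(\min\{1,\rho_\delta\}).
\]
We may assume that $\theta_0$ and $\chi$ converge. Since $\varepsilon\to0$, $\lambda$ also converges to a positive limit. Choose $x_*$ in the annulus that is not a limit of centers. Near $x_*$, the function $E_\theta-E_{\theta_0}-\kappa$ is analytic in $(x,\lambda,a,\alpha,\beta,\theta_0,\kappa)$ around the limit point, and it tends uniformly to zero. By Lemma~\ref{lem:analytic}, its $x$-derivatives at $x_*$ of orders $0,\dots,2k-1$ are $O(\varepsilon)$.

\emph{Removing the constant.} Let $g_j=2(x-v_j)/\|x-v_j\|^2$. Let $\bar g$ and $\Gamma$ be the mean and covariance matrix of the $g_j$ under the weights $u_j$. Differentiation in $x$ gives
\[
\nabla E=E\bar g,\qquad \nabla^2E=E\bigl\{\tfrac12(\|\bar g\|^2+\tr\Gamma)\mathrm{Id}_d-(p+1)\Gamma\bigr\}.
\]
As $\Gamma$ has rank at most $k-1<d$, the largest eigenvalue of $\nabla^2E$ is $\varrho=E(\|\bar g\|^2+\tr\Gamma)/2$. Eliminating $\tr\Gamma$ yields
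\[
\frac{\|\nabla E\|^2}{E}=2\varrho-\frac{d\varrho-\tr\nabla^2E}{p+1}.
\]
The right side is a Lipschitz function of the Hessian. The left sides for $E_\theta$ and $E_{\theta_0}$ therefore differ by $O(\varepsilon)$ at $x_*$, as do the gradients. Also $\|\nabla E_{\theta_0}(x_*)\|\ge c$, because $x_*^\top(x_*-v_{0j})\ge2$ for all $j$. It follows that $E_\theta(x_*)-E_{\theta_0}(x_*)=O(\varepsilon)$. Thus all derivatives of $E_\theta^{-p}-E_{\theta_0}^{-p}$ at $x_*$ of orders $0,\dots,2k-1$ are $O(\varepsilon)$.

\emph{Extracting moments.} From now on evaluate $g_j$ at $x_*$, put $\mu_j=(A_j\|x_*-v_j\|^2)^{-p}$, and define $g_{0j},\mu_{0j}$ likewise. The $g_j$ are bounded, and the inversion $v_j\mapsto g_j$ is bi-Lipschitz near the unit ball. Choose a unit vector $e$ with $|e^\top(g_{0i}-g_{0j})|\ge c\|v_{0i}-v_{0j}\|$ for all $i,j$; a random direction works with positive probability.

For any unit vector $e'\perp e$, set $\zeta=e+\sqrt{-1}\,e'$, $z_j=\zeta^\top g_j$, and $z_{0j}=\zeta^\top g_{0j}$. Since $\zeta^\top\zeta=0$, we have $(\zeta^\top\nabla)^2\|x-v_j\|^2=0$. Therefore
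\[
(\zeta^\top\nabla)^lE_\theta^{-p}(x_*)=(-1)^lp(p+1)\cdots(p+l-1)\sum_j\mu_jz_j^l .
\]
So every polynomial $Q$ of degree at most $2k-1$ with bounded coefficients satisfies
\begin{equation}\label{eq:mom}
\sum_j\mu_jQ(z_j)-\sum_j\mu_{0j}Q(z_{0j})=O(\varepsilon),
\end{equation}
uniformly in $e'$.

\emph{Recovering the parameters.} Take $Q(z)=\prod_j(z-z_j)\prod_{l\ne i}(z-z_{0l})$. Each true center has another at distance at least $D/2$, so $\prod_{l\ne i}|z_{0i}-z_{0l}|\ge cD\delta^{k-2}$. Then \eqref{eq:mom} gives
\[
\prod_j|z_{0i}-z_j|=O(\gamma\delta^k).
\]
Each $z_{0i}$ thus has some $z_j$ within $o(\delta)$. The real parts of the $z_{0i}$ are $c\delta$-separated, so this matching is a bijection that does not depend on $e'$. After relabeling, the factors with $j\ne i$ are at least $c\delta$, and $|z_i-z_{0i}|=O(\gamma\delta)$. Varying $e'$ gives $\|v_i-v_{0i}\|=O(\gamma\delta)$.

Finally take $Q(z)=\prod_{l\ne i}(z-z_l)(z-z_{0l})$. Here $|Q(z_{0i})|\ge cD\delta^{2k-2}$ and $Q(z_i)/Q(z_{0i})=1+O(\gamma)$. By \eqref{eq:mom}, $\mu_i-\mu_{0i}=O(\gamma)$, and hence $A_i-A_{0i}=O(\gamma)$. Thus $\rho_\delta=O(\gamma)$, a contradiction.
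\end{proof}

\paragraph{Completion of Proposition~\ref{prop:inv}.}
By \eqref{eq:near}, it suffices to prove \eqref{eq:inv} for known $m$ and $d\ge4k-6$. We may assume $h\le c_1\omega(\delta)$ for a small constant $c_1$. Lemma~\ref{lem:coarse} then gives $|\kappa|\le\varepsilon_0\omega(\delta)^{4/(d+4)}$.

Let $D\ge\delta$ be the diameter of the true centers. Call a scale $\tau=2^{-i}(2R+1)$, $i\ge0$, admissible if $\tau\ge D$ and $|\kappa|\le\varepsilon_0\tau^2$. For each such $\tau$, rescale at $v_{01}$ and apply Lemma~\ref{lem:far} with $D/\tau$ and $\delta/\tau$; the loss is unchanged. The annuli $2\tau<\|x-v_{01}\|<4\tau$ are disjoint, so \eqref{eq:G} gives
\[
h^2\ge cD^2\delta^{4k-4}\min\{1,\rho_\delta\}^2\sum_{\tau\text{ admissible}}\tau^{d-(4k-6)}.
\]
The largest scale is admissible, which settles $d>4k-6$.

If $d=4k-6$, then $\omega(\delta)^{4/(d+4)}\le\delta$, so all scales $\tau\ge\max\{D,\sqrt\delta\}$ are admissible. When $D\le\sqrt\delta$, there are at least $c\log(e/\delta)$ of them. When $D>\sqrt\delta$, one scale suffices because $D^2\ge\delta^2\log(e/\delta)$. This proves \eqref{eq:inv}. Taking $\theta=\theta_0+t\xi$ with $t\to0$ and using \eqref{eq:dqm} gives \eqref{eq:info}. \qed

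\section{Proof for Consistency}\label{app:cons}

By enlarging $C$, we may assume that $n$ is large.

\paragraph{Bounding the scale and the normalizer.}
By Hoeffding's inequality and the Gaussian tails of $f_{\theta_0}$, the following event has probability at least $1-Ce^{-cn}$: each ball $B_i$ contains at least $cn$ observations, and $\sum_i\|X_i\|^2\le Cn$. On this event $\max_i\|X_i\|\le n$ and $\ell_n(\theta_0)\ge-Cn$. Parts (c) and (d) of Lemma~\ref{lem:shape} give, for all $\theta\in\Theta$,
\[
\ell_n(\theta)/n\le-c\lambda-\log Z(\theta)\le-c\lambda+C\log(2+\lambda).
\]
So the likelihood is bounded, and $\mathcal S_n\subset\Theta_*:=\{\lambda\le C,\ |\log Z|\le C\}$.

\paragraph{The Hellinger rate.}
Fix $\varepsilon>0$ and a large constant $C_1$. Partition $\{\theta\in\Theta_*:h(\theta,\theta_0)\ge\varepsilon\}$ into at most $n^C$ cells, so that within each cell $p$ stays on one side of $1$ and $(\chi,\lambda,\log Z)$ varies by at most $n^{-C_1}$. Pick $\theta'$ in a cell and set
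\[
N=\{x:\|x\|\le n,\ \min_jL_j'(x)\le n^{-6}\}.
\]
Points of $N$ lie within $Cn^{-2}$ of a center of $\theta'$, so $N$ has volume at most $Cn^{-2}$. Off $N$ we apply Lemma~\ref{lem:shape}(a) with $T=2n^6$, and on $N$ we use $f_\theta\le1/Z\le C$. For $C_1$ large enough, every $\theta$ in the cell then satisfies
\[
\sqrt{f_\theta}\le U:=e^{1/n}\sqrt{f_{\theta'}}+C1_N\qquad\text{on }\{\|x\|\le n\}.
\]
We have $\int U\sqrt{f_{\theta_0}}\le1-\varepsilon^2/2+C/n$. On the event above, a cell can meet $\mathcal S_n$ only if $\prod_i(U/\sqrt{f_{\theta_0}})(X_i)\ge e^{-1/2}$. By Markov's inequality, this has probability at most $Ce^{-n\varepsilon^2/2}$. Taking $\varepsilon^2$ to be a large multiple of $(\log n)/n$ and summing over the cells proves the first bound in (i).

\paragraph{Completion of Theorem~\ref{thm:cons}.}
Lemma~\ref{lem:coarse} gives the second bound in (i), and Proposition~\ref{prop:inv} gives the bound in (ii). If the constant in the hypothesis of (ii) is large enough, every point of $\mathcal S_n$ lies in $K'$ after relabeling. Then $\mathcal S_n$ is compact, and the continuous function $\ell_n$ attains its supremum. The almost sure statement follows from the Borel--Cantelli lemma. \qed

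\section{Proof for Asymptotic Normality}\label{app:an}

Write $P=P_{\theta_n}$, $I=I(\theta_n)$, $\omega=\omega(\delta_n)$, and $\varepsilon_n=1/(\sqrt n\,\omega^2)\to0$. Let $\mathbb G_n$ be the empirical process, and put $W_n=-I^{-1/2}\mathbb G_n\nabla_\theta E_{\theta_n}$. By \eqref{eq:info}, the fourth moment of the standardized score is $O(\omega^{-4})=o(n)$. Lyapunov's theorem gives $W_n\xrightarrow{d}\mathcal N(0,\mathrm{Id}_s)$.

\paragraph{The empirical Hessian.}
Let $\theta,\theta'\in K'$ with $\|\theta-\theta'\|\le\varepsilon\le1$. Lemma~\ref{lem:der} gives
\[
\|\nabla_\theta^2E_\theta(x)-\nabla_\theta^2E_{\theta'}(x)\|\le C(1+\|x\|^2)\bigl(\sqrt\varepsilon+1\{\min_j\|x-v_j'\|\le2\sqrt\varepsilon\}\bigr),
\]
where the Hessian is set to zero at the centers. The right side has $L^2(P)$ norm at most $C\varepsilon^{1/4}$. Each Hessian entry therefore ranges over a class with envelope $F=C(1+\|x\|^2)$ and bracketing numbers $N_{[\,]}(\varepsilon)\le C\varepsilon^{-C}$ for $\varepsilon\le1$. The expected supremum of $|\mathbb G_n|$ over a class is at most a universal multiple of $\int_0^{\|F\|_{L^2(P)}}\{1+\log N_{[\,]}(\varepsilon)\}^{1/2}d\varepsilon$ (van der Vaart, 1998, Corollary 19.35). Hence
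\begin{equation}\label{eq:hess}
\sup_{\theta\in K'}\|\mathbb G_n\nabla_\theta^2E_\theta\|=O_p(1).
\end{equation}

\paragraph{Expansion of the likelihood.}
Let $\theta=\theta_n+\xi$ with $\|\xi\|\le c$. Let $g$ be $\log(f_\theta/f_{\theta_n})$ minus its $P$-mean, and put $\varsigma^2=Pg^2$. Lemma~\ref{lem:der} gives $|g|\le C\|\xi\|(1+\|x\|^2)$ and $\bigl|\varsigma-|\xi|_{\theta_n}\bigr|\le C\|\xi\|^2$. By the Cauchy--Schwarz inequality, $P(|g|^3e^{|g|})\le C\varsigma\|\xi\|^2$. Therefore
\[
\KL(f_{\theta_n},f_\theta)=\log Pe^g=\varsigma^2/2+O(\varsigma\|\xi\|^2).
\]
Put $J=\{2n\KL(f_{\theta_n},f_\theta)\}^{1/2}$ and $z=\sqrt n\,I^{1/2}\xi$. These bounds and \eqref{eq:hess} give, uniformly in $\xi$,
\begin{align}
\bigl|J-\|z\|\bigr|&\le C\sqrt n\|\xi\|^2,\label{eq:Jz}\\
\ell_n(\theta)-\ell_n(\theta_n)&=-J^2/2+W_n^\top z+O_p(1)\sqrt n\|\xi\|^2.\label{eq:lik}
\end{align}

\paragraph{Completion of Theorem~\ref{thm:an}.}
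By Theorem~\ref{thm:cons} and \eqref{eq:sep}, $\rho_{\delta_n}(\hat\theta_n,\theta_n)=o_p(1)$. Let $\hat\xi,\hat z,\hat J$ refer to the matched estimator. From \eqref{eq:inv} and $h^2\le\KL$, we get $\sqrt n\|\hat\xi\|^2\le C\varepsilon_n\hat J^2$ with probability tending to one. Substituting in \eqref{eq:Jz} and \eqref{eq:lik} gives
\[
-1\le-\hat J^2/2+O_p(1)(\hat J+\varepsilon_n\hat J^2).
\]
Hence $\hat J=O_p(1)$, and then $\hat z=O_p(1)$.

For $z$ in a bounded set, \eqref{eq:info} gives $\sqrt n\|\xi\|^2\le C\varepsilon_n\|z\|^2\to0$. Uniformly on such sets,
\[
\ell_n(\theta)-\ell_n(\theta_n)=\tfrac12\|W_n\|^2-\tfrac12\|z-W_n\|^2+o_p(1).
\]
Comparing $\hat z$ with $z=W_n$ shows that $\hat z=W_n+o_p(1)$. This proves \eqref{eq:an} and the likelihood-ratio limit. Finally, \eqref{eq:dqm} gives $\sqrt n\,\bigl||\hat\xi|_{\hat\theta_n}-|\hat\xi|_{\theta_n}\bigr|\le C\sqrt n\|\hat\xi\|^2=o_p(1)$, which proves the Wald limit. \qed

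\section{Proof for Sharpness}\label{app:sharp}

Put $\phi(w,m)=(\sum_jw_j^{-p})^{-1/(2p)}$, $\Lambda=(\phi/\sigma)^2$, and $q_j=w_j^{-p}/\sum_lw_l^{-p}$. The triple $(\Lambda,q,m)$ is a smooth reparametrization of $(\sigma,w,m)$. If $v_j=\delta y_j$, then
\begin{equation}\label{eq:Psi}
E_\theta(x)=\Lambda\|x\|^2\,\Psi\Bigl(\frac\delta{\|x\|},\frac x{\|x\|}\Bigr),\qquad
\Psi(\varepsilon,e)=\Bigl\{\sum_jq_j\|e-\varepsilon y_j\|^{-2p}\Bigr\}^{-1/p}.
\end{equation}
For unit $e$, bounded $y_j$, and small $\varepsilon$, the function $\Psi$ is smooth in all its variables and parameters, and $\Psi(0,e)=1$.

\paragraph{Least favorable curves.}
We construct curves $\theta_t$, $|t|\le t_0$, along which $\Lambda$ is constant and $y_j=z_j(t)e_1$ for a fixed unit vector $e_1$. They start from equal weights and from interior values of $\sigma$ and, if it is estimated, $m$.

\emph{Curve A} is used unless $m$ is estimated and $k=2$. Keep $m$ fixed and let $z_j(0)=2j$. By Hermite interpolation, the map $(q,z)\mapsto(\sum_jq_jz_j^l)_{l=0}^{2k-1}$ has an invertible Jacobian. Define the curve by adding $t$ to the last moment and holding the others fixed. Then $\dot q\ne0$ at $t=0$. Otherwise $\sum_jq_j\dot z_jQ'(z_j)=0$ for all polynomials $Q$ of degree at most $2k-2$; this forces $\dot z=0$, although the last moment moves. The coefficient of $\varepsilon^l$ in $\Psi$ depends only on the moments of order at most $l$. It is therefore constant in $t$ for $l<\nu:=2k-1$.

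\emph{Curve B} is used when $m$ is estimated and $k=2$, so that $d\le3$. Keep equal weights, and let $m=m_0+t$ and $z_1=-z_2=z(t)$, with $z(0)=1$ and $(p+1)z^2$ constant. Here
\[
\Psi(\varepsilon,e)=1+\varepsilon^2\{z^2-2(p+1)z^2(e^\top e_1)^2\}+O(\varepsilon^4).
\]
Below order $\nu:=4$, only the term $\varepsilon^2z^2$ varies with $t$, and it adds a constant to the energy.

For small $t_0,\delta_0$ and $\delta\le\delta_0$, both curves lie in $K_\delta$ and satisfy $c|t|\le\rho_\delta(\theta_t,\theta_0)\le\|\theta_t-\theta_0\|_\delta\le C|t|$. There are constants $\kappa_t=O(|t|\delta^2)$ such that
\[
|E_{\theta_t}(x)-E_{\theta_0}(x)-\kappa_t|\le C|t|\delta^2(1+\|x\|/\delta)^{2-\nu}.
\]
For $\|x\|\ge C\delta$ this follows from \eqref{eq:Psi}. For smaller $x$ it follows from Lemma~\ref{lem:der} after rescaling. The centered log-likelihood ratio $g$ is thus bounded, and $\KL=\log P_{\theta_0}e^g\le CP_{\theta_0}g^2$. Hence
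\begin{equation}\label{eq:kl}
\KL(f_{\theta_0},f_{\theta_t})\le Ct^2\delta^4\int(1+\|x\|/\delta)^{4-2\nu}e^{-c\|x\|^2}dx\le Ct^2\omega(\delta)^2 .
\end{equation}
For the last step, $\delta^4$ times the integral has order $\delta^{d+4}$, $\delta^{2\nu}\log(e/\delta)$, or $\delta^{2\nu}$, according as $d$ is smaller than, equal to, or larger than $2\nu-4$.

Take $t=c\min\{1,1/(\sqrt n\,\omega(\delta))\}$. By Pinsker's inequality, the laws of the sample under $\theta_0$ and $\theta_t$ are within $1/2$ in total variation. Le Cam's two-point argument proves part (i).

\paragraph{The functional $\Lambda$ is well estimated.}
We claim that, uniformly along the curves,
\begin{equation}\label{eq:strong}
|\xi^\top\nabla\Lambda(\theta_t)|\le C|\xi|_{\theta_t}\qquad(\xi\in\R^s).
\end{equation}
Distinct powers are linearly independent. So there is a bounded radial function $\psi$, supported on $1\le\|x\|\le2$, with $\int\psi\|x\|^2=1$ and $\int\psi\|x\|^{2-l}=0$ for $1\le l\le d+2$. Differentiate \eqref{eq:Psi} in the direction $\xi$, expand in $\delta/\|x\|$, and integrate in polar coordinates. This gives
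\[
\int\psi\,\xi^\top\nabla_\theta E_{\theta_t}=\xi^\top\nabla\Lambda(\theta_t)+O(\delta^{d+3}\|\xi\|_\delta).
\]
The left side is $O(|\xi|_{\theta_t})$, because $\int\psi=0$ and $f_{\theta_t}\ge c$ on the support of $\psi$. The remainder is $O(|\xi|_{\theta_t})$ by \eqref{eq:info}. This proves \eqref{eq:strong}.

\paragraph{The curves bend.}
Let $H(t)=\nabla\Lambda(\theta_t)^\top(\theta_0-\theta_t)$. Neither $H$ nor $\nabla\Lambda(\theta_t)$ depends on $\delta$. Differentiating twice the identities $\Lambda(\theta_t)=\Lambda(\theta_0)$ and $\sigma=\phi/\sqrt\Lambda$ gives
\[
H''(0)=\nabla\Lambda(\theta_0)^\top\ddot\theta=-2\Lambda\phi''/\phi,
\]
where $\phi''$ is the second derivative of $\phi$ along the straight line in the direction $(\dot w,\dot m)$. On Curve B, $\phi=2^{-m/2}$, so $\phi''>0$. On Curve A, $\dot w\ne0$ and $\sum_j\dot w_j=0$, so
\[
(\phi^2)''=-(p+1)\phi^2\Var_q(\dot w_j/w_j)<0,
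\]
and hence $\phi''<0$. In both cases $H''(0)\ne0$.

\paragraph{Completion of Theorem~\ref{thm:sharp}.}
Let $\tilde\theta_n$ satisfy the hypothesis of (ii), and suppose that $n\omega(\delta_n)^4\le B<\infty$ along a subsequence. Constants may now depend on $B$. For large $n$ in the subsequence, choose $\delta\ge\delta_n$ with $n\omega(\delta)^4=B$. The curve for this $\delta$ lies in $K_{\delta_n}$. Fix $\tau\ge1$, put $t_n=\tau n^{-1/4}$, and for $t\in\{0,\pm t_n\}$ define
\[
T_t=\sqrt n\,\nabla\Lambda(\theta_t)^\top(\tilde\theta_n-\theta_t),
\]
with labels matched to $\theta_t$.

By \eqref{eq:an} and \eqref{eq:strong}, for each fixed $L$ we have $P_{\theta_t}(|T_t|>L\tau)\le3e^{-cL^2\tau^2}$ for large $n$. By \eqref{eq:kl}, $n\KL(f_{\theta_0},f_{\theta_t})\le C\tau^2$. Any two laws $P,Q$ and any event $\mathcal A$ satisfy $P(\mathcal A)\log\{1/Q(\mathcal A)\}\le\KL(P,Q)+\log2$. We can therefore choose $L$, independently of $\tau$, so that $P_{\theta_0}(|T_t|>L\tau)\le1/4$ for all three values of $t$ and all large $n$. Thus, with $P_{\theta_0}$-probability at least $1/4$,
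\begin{equation}\label{eq:second}
|T_{t_n}+T_{-t_n}-2T_0|\le4L\tau .
\end{equation}

On the other hand, under $P_{\theta_0}$, \eqref{eq:an} and \eqref{eq:info} give $\|\tilde\theta_n-\theta_0\|_\delta=O_p(n^{-1/4})$. The three label matchings therefore agree with probability tending to one. When they agree,
\[
T_t=\sqrt n\,\{\nabla\Lambda(\theta_t)^\top(\tilde\theta_n-\theta_0)+H(t)\}.
\]
The second difference of $\nabla\Lambda(\theta_t)$ is $O(t_n^2)$, and $\sqrt n\,t_n^2=\tau^2$. It follows that
\[
T_{t_n}+T_{-t_n}-2T_0=\tau^2H''(0)+o_p(1).
\]
With \eqref{eq:second}, this gives $\tau|H''(0)|\le4L$ for every $\tau\ge1$, a contradiction. \qed

\section{Related Literature}

The closest work is Wu, Zhu, and Zhang (2026), which introduced the model. The expansion \eqref{eq:exp} is theirs, as is the idea of reading identifiability and nonsingularity from the behavior of the energy at a center. Appendix~\ref{app:inv} applies that idea to rescaled limits, which also include degenerate fitted parameters. Earlier asymptotic theory for center-based clustering concerns minimizers of the loss itself: see Pollard (1981, 1982) for $k$-means, and Yang and Yu (1992) and Yang (1994) for fuzzy $c$-means. Those estimators involve no normalizing constant and do not estimate $m$.

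For finite mixtures, Nguyen (2013) developed the approach of converting density rates into parameter rates through an inverse inequality. Heinrich and Kahn (2018) and Wu and Yang (2020) obtained optimal rates for merging components. The moment-matching Curve A and the interpolation polynomials in Lemma~\ref{lem:far} are borrowed from this literature. More recently, Nguyen et al.\ (2026) proved separation-dependent Hellinger bounds for Gaussian location mixtures, and Le et al.\ (2026) derived weak limits for overspecified mixtures. Both work on compact parameter sets and rely on the linearity of the density in the mixing measure. The WFCM density is not a mixture, so their results do not apply to it.

The bracketing step in Appendix~\ref{app:cons} is an elementary form of the likelihood-ratio inequalities of Wong and Shen (1995). Condition \eqref{eq:sep} says that the weakest direction is estimated faster than $n^{-1/4}$. Conditions of this kind are familiar in the study of nearly weak identification (Antoine and Renault, 2012).

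\end{document}
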